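# When Anderson mixing accelerates value iteration: a characterization by metastable sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Anderson mixing applies the Bellman operator to a linear combination of earlier values. We determine, for every finite transition model and up to a polynomial, how many backups such methods need on the episodic tasks of that model. The answer is the smaller of the horizon and the trap index, which is the largest $h$ such that some policy has $h$ disjoint sets that each hold the chain for $h$ steps. The lower bound holds for policy evaluation, even if the weights are chosen with full knowledge of the task. The upper bound holds for optimal control and is attained by one explicit rule for the weights. Hence the maximum in the Bellman operator costs only a polynomial: whenever mixing can evaluate policies in time polylogarithmic in the horizon, it can also optimize them, regardless of the numbers of states and actions.

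**Keywords** reinforcement learning, value iteration, Anderson acceleration, metastability, oracle complexity

## 1 Introduction

Value iteration (VI) and policy iteration (PI) are the basic methods for solving a Markov decision process (MDP) [1]. A step of VI is cheap, but the number of steps grows with the horizon $1/(1-\gamma)$. PI usually takes few steps, but each one solves a linear system.

Anderson mixing [2] has been proposed as a way to get the advantages of both [3, 4]. Li's Anderson accelerated value iteration (A2VI) [4] uses the update

$$v^{(t)}=\Gamma\Big(\sum_i\alpha_i^{(t)}v^{(t-i)}\Big),\tag{1}$$

where $\Gamma$ is the Bellman optimality operator. It is much faster than VI on random MDPs, but the rates proved for it are those of VI.

For a fixed policy, Anderson mixing is essentially GMRES [5], which removes a few slow eigenvalues at little cost. On a long chain, no mixing scheme improves substantially on VI [6, 7]. Little is known about control between these cases, because the slow eigenvectors change with the policy. For example, deflated VI [8] removes any number of eigenvalues in policy evaluation but only one in control.

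In this paper, we characterize the transition models on which (1) can be fast. Let $h_\gamma$ be the smaller of the trap index of a model and $1/(1-\gamma)$. Let $C_{\rm eval}$ and $C_{\rm ctrl}$ be the numbers of backups that the best weights need for $\varepsilon$-accurate evaluation and control on its episodic tasks. We prove that

$$\tfrac14\,h_\gamma^{1/5}\le C_{\rm eval}\le C_{\rm ctrl}\le\Big(h_\gamma\log\frac1{(1-\gamma)\varepsilon}\Big)^{O(1)}.$$

The main step is a rule for the weights in (1) that removes any number of policy-dependent slow modes. Its guarantee is global. It needs no unique optimal policy, no ergodicity, and no slow subspace common to different policies.

## 2 Preliminaries

We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$ and $0<\gamma<1$. Policies are stationary and deterministic. We write

$$\Gamma_\pi v=r_\pi+\gamma P_\pi v,\qquad \Gamma v=\max_\pi\Gamma_\pi v,$$

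and $v^*$ for the fixed point of $\Gamma$. A *backup* is one evaluation of $\Gamma$. The symbol $\|\cdot\|$ denotes the maximum norm and its operator norm. Inequalities are coordinatewise, and a scalar used as a vector is a multiple of $\mathbf 1$. Arithmetic is exact.

The operator $\Gamma$ is monotone and convex, and $\Gamma(v+a)=\Gamma v+\gamma a$ for scalars $a$. If $\pi$ is greedy at $u$, then $\Gamma u-\Gamma v\le\gamma P_\pi(u-v)$. The set

$$U=\{v:\Gamma v\le v\}$$

is convex, and all its elements satisfy $v\ge v^*$.

### 2.1 Mixing methods

A *mixing method* starts from $V_0=\operatorname{span}\{\mathbf 1\}$. At step $t$ it chooses $u\in V_{t-1}$, computes $v^{(t)}=\Gamma u$, and sets $V_t=V_{t-1}+\operatorname{span}\{v^{(t)}\}$. It outputs an element of its last space.

This is (1) with arbitrary weights summing to one, an unrestricted window, and the vectors $\mathbf 0,\mathbf 1$ in the initial history. It includes classical Anderson acceleration, momentum, anchoring and relative VI, when started from a constant. Mixing methods can also apply greedy policies, by lexicographic differentiation [9].

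**Lemma 1.** Let $c$ and $\Gamma c$ lie in the current space. For some policy $\pi$ greedy at $c$, a mixing method can compute $\Gamma_\pi v$ for finitely many adaptively chosen vectors $v$ of its growing space, at one backup each.

*Proof.* Keep a base point $c'$, initially $c$. Given $v$, choose $\theta>0$ so that $2\theta\|v-c'\|$ is below the smallest positive action gap at $c'$. This gap is read off during the backup at $c'$. Every policy $\pi$ greedy at $c''=c'+\theta(v-c')$ is then greedy at $c'$, so

$$\Gamma c''=(1-\theta)\Gamma c'+\theta\,\Gamma_\pi v .$$

Solve for $\Gamma_\pi v$ and replace $c'$ by $c''$. The sets of greedy actions only shrink. Any policy greedy at the last base point is therefore consistent with all answers. ∎

We count applications of such $\Gamma_\pi$ as backups from now on.

### 2.2 Slow modes and traps

Let $K,m\ge1$ be integers. An MDP has *at most $K$ slow modes at scale $m$* if, for every policy $\pi$, there is a matrix $R_\pi$ of rank at most $K$ with $\|P_\pi^m-R_\pi\|\le1/2$. No relation between the matrices $R_\pi$ is assumed.

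A set $E\subseteq\mathcal S$ is an *$m$-trap* of $\pi$ if, from some initial state, the chain $P_\pi$ is in $E$ at all times $0,\dots,m$ with probability at least $4/5$. The *trap index* $h(P)$ is the largest $h$ such that some policy has $h$ pairwise disjoint $h$-traps.

We always have $1\le h(P)\le|\mathcal S|$, and the index can be far below $|\mathcal S|$. If all transition probabilities are at most $C/|\mathcal S|$, then $h(P)\le5C/4$. By Lemma 2(i) below, $h(P)$ is also at most the rank of $P$, and at most the largest mixing time of a policy.

### 2.3 Standard tools

**(T1)** A $d$-dimensional subspace of $\mathbb R^{\mathcal S}$ has *interpolation states* $s_1,\dots,s_d$ and a basis $\phi_1,\dots,\phi_d$ with $\phi_i(s_j)=\mathbb 1[i=j]$ and $\|\phi_i\|\le2$. They can be found in $|\mathcal S|\operatorname{poly}(d)$ operations. This is the approximate barycentric spanner of [10].

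**(T2)** Suppose that a convex body in $[0,3]^d$ contains a cube of side $a$. The ellipsoid method finds a point of the body that minimizes the coordinate sum to within $\eta<1$, using $O(d^2\log(6d/(a\eta)))$ separation calls [11, Theorem 2.4].

**(T3)** Let $W$ be a space of functions of dimension at most $k$, and fix a function $g$. The sets $\{s:a(s)>g(s)\}$ with $a\in W$ form a class of VC dimension at most $k$ [12]. For $0<\delta<1$ and $N\ge(16k/\delta)\log_2(26/\delta)$, a sample of $N$ independent points from a distribution $\nu$ meets every such set of measure above $\delta/2$, with probability at least $4/5$ [13].

## 3 Slow-mode Anderson accelerated value iteration

Suppose that the MDP has at most $K$ slow modes at scale $m$. A long run of one policy then maps bounded vectors almost into a low-dimensional space. So if VI is interrupted occasionally by such a run, the fixed point of the interrupted iteration can be found by mixing a short history.

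This fixed point lies below $v^*$. We move toward it from a point of $U$ as far as a rejection test allows. A long step halves the error. A short step produces a point of $U$ that bounded combinations of the earlier points cannot reproduce, and we will show that this cannot happen often.

### 3.1 The algorithm

Fix $0<\varepsilon\le1$. Scaling the rewards does not change the spaces $V_t$. In Sections 3 and 4 we therefore take $r\in[0,1-\gamma]$ and aim for accuracy $\varepsilon'=(1-\gamma)\varepsilon$. Then $\mathbf 1\in U$ and $0\le v^*\le1$. Set

$$\eta=2^{-\ell},\quad L=80m\ell,\quad k=K\ell+1,\quad q=4k\ell,\quad \delta=\frac1{80Km},\quad N=\Big\lceil\frac{16k}\delta\log_2\frac{26}\delta\Big\rceil,$$

$$T=6(N+1)\ell,\quad \beta=\frac1{12L},\quad \kappa=\frac\beta{800TL^2},\quad M=3L+\frac\ell\kappa,\quad \xi=\frac{\varepsilon'}{8T}.$$

Here $\ell$ is the least positive integer with

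$$2^\ell\ge\frac{400\,q^2T}{(1-\gamma)^2\varepsilon'}.\tag{2}$$

Since $q^2T$ is polynomially bounded in $K,m,\ell$, we have $\ell=O(\log(2Km/\varepsilon'))$. Condition (2) gives $(1-\gamma)\xi\ge6\eta$.

For a vector $w$, let $w_j=\Gamma^jw$, and define averages of these iterates by

$$y_M=w_M,\qquad y_j=\kappa w_j+(1-\kappa)y_{j+1}\quad(0\le j<M).\tag{3}$$

The interrupted iteration for a policy $\pi$ is $F(w)=\Gamma_\pi^L\,y_L$. Algorithm 1 finds its fixed point, and Algorithm 2 is the full method.

**Algorithm 1** Mixing for the interrupted iteration

1. Set $V=\operatorname{span}\{\mathbf 1\}$.
2. Find interpolation states $s_1,\dots,s_d$ of $V$.
3. Find $w\in V$ with $F(w)\le w\le3$ that minimizes $\sum_jw(s_j)$ to within $\eta$.
4. If $\|w-F(w)\|\le(1-\gamma)\xi$, return $w$. Otherwise add $F(w)$ to $V$ and go to line 2.

**Algorithm 2** Slow-mode Anderson accelerated value iteration (SA2VI)

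Start with $u=\mathbf 1$, perform $\lceil\log_2(2/\varepsilon')\rceil$ phases, and return $u$. A phase sets $x_1=u$ and runs the following round for $t=1,\dots,T$.

1. Set $c=\bar x=\frac1t\sum_{i\le t}x_i$. Repeat $c\leftarrow\beta\bar x+(1-\beta)\Gamma c$ for $\ell/\beta$ steps.
2. Let $\pi$ be greedy at $c$. Obtain $w$ from Algorithm 1, and set $y=y_L$ by (3).
3. Try $\lambda=\frac12,\frac14,\dots$ with $z=(1-\lambda)(c+\xi)+\lambda y$. Accept the first $\lambda$ for which
$$\Gamma^nz\le z+3\eta\quad\text{for all }L\le n\le2L.\tag{4}$$
4. Set $x_{t+1}=\xi+\frac1L\sum_{j=0}^{L-1}\Gamma^jz$.
5. If $\lambda=\frac12$, set $u=x_{t+1}$ and end the phase.

### 3.2 Comparison with A2VI and PI

SA2VI uses only backups and linear combinations with scalar weights, so it has the form (1). It differs from A2VI in two ways. Its weights solve a convex program instead of minimizing a mixed residual. Its rejection step also keeps the points $x_i$ in $U$, whereas that of [4] uses the generally nonconvex set $\{v:\Gamma v\ge v\}$.

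Like modified PI [1], it applies a greedy policy many times in a row. Here the purpose is to reduce the dimension, and the policy is applied rarely enough that most decisions remain free.

## 4 Theoretical analysis

We first relate slow modes to traps. The measure $\nu$ below is used only in the analysis.

**Lemma 2.**

(i) If the MDP has at most $K$ slow modes at scale $m$, then no policy has $K+1$ disjoint $m$-traps.

Conversely, suppose that no policy has $K+1$ disjoint $m$-traps, and let $\delta=1/(80Km)$.

(ii) There is a probability measure $\nu$ with the following property. If $\nu(E)\le\delta$, then from any state and under any sequence of policies, the chain is in $E$ at all times $0,\dots,80m$ with probability at most $1/8$.

(iii) The MDP has at most $O(K^2m^6)$ slow modes at scale $160m$.

*Proof.* (i) Let $E_1,\dots,E_{K+1}$ be disjoint traps with initial states $s_i$. The matrix $(P_\pi^m(s_i,E_j))_{ij}$ is within $2/5$ of the identity. Hence $(R_\pi(s_i,E_j))_{ij}$ is within $9/10$ of the identity and is invertible. This contradicts $\operatorname{rank}R_\pi\le K$.

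(ii) Call $(E,s,\pi)$ *strong* if $P_\pi$, started at $s$, is in $E$ at times $0,\dots,m$ with probability at least $9/10$. Let $\mu=\sum_{j=0}^mP_\pi^j(s,\cdot)$ be its visit measure. Consider sequences of strong triples such that $\sum_{i<j}\mu_i(E_j)\le1/20$ for every $j$.

Suppose that such a sequence has length $2K+1$. Then $\sum_i\sum_{j>i}\mu_i(E_j)\le K/10$, so at least $K+1$ indices $i$ satisfy $\sum_{j>i}\mu_i(E_j)\le1/10$. For each of them, $E_i\setminus\bigcup_{j>i}E_j$ is an $m$-trap of $\pi_i$. These sets are disjoint, so they are traps of a single policy, a contradiction.

Take a sequence that cannot be extended, and normalize $\sum_i\mu_i$ to obtain $\nu$. The total mass before normalization is at most $2K(m+1)\le4Km$. If $\nu(E)\le\delta$, then $\sum_i\mu_i(E)\le1/20$, so $E$ belongs to no strong triple. The expected exit time $\tau_\pi$ from $E$ is therefore at most $m\sum_{j\ge0}(9/10)^j=10m$, for every policy and initial state.

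Choose $\pi$ to maximize $\sum_s\tau_\pi(s)$. Then $\tau_\pi\ge1+P_{\pi'}\tau_\pi$ on $E$ for every $\pi'$, since switching a violating action would increase the sum. Thus $\tau_\pi$ bounds the expected exit time under every sequence of policies. Markov's inequality gives (ii).

(iii) Fix $\pi$ and put $b=80m$. For each state $s$, let

$$E_s=\Big\{s':\sum_{j=0}^bP_\pi^j(s,s')>\frac{b+1}\delta\,\nu(s')\Big\}.$$

Then $\nu(E_s)\le\delta$. Let $G(s,\cdot)$ be the law at time $b$ of the chain started at $s$, restricted to the event that it is outside $E_s$ at some time up to $b$. By (ii), $\|P_\pi^b-G\|\le1/8$. Summing over that time gives

$$G(s,\cdot)\le\frac{b+1}\delta\sum_{j=0}^b\nu P_\pi^j=D\nu',$$

where $D=(b+1)^2/\delta$ and $\nu'$ is a probability measure.

Each row density of $G$ has squared $L^2(\nu')$ norm at most $D$. So the Hilbert–Schmidt norm of $G$ on $L^2(\nu')$, and its norm from $L^2(\nu')$ to the maximum norm, are both at most $\sqrt D$. Truncating the singular value decomposition at rank $16D^2$ gives an operator $R$ within $1/(4\sqrt D)$ of $G$ on $L^2(\nu')$. Hence $\|G^2-GR\|\le1/4$ and $\|P_\pi^{2b}-GR\|\le1/2$. ∎

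For the rest of this section, assume at most $K$ slow modes at scale $m$. We use two consequences.

**(E)** Suppose that $\nu(E)\le\delta$, that $e_1,\dots,e_L\ge0$ vanish outside $E$, and that $e_{j+1}\le P_{\pi_j}e_j$ for some policies $\pi_j$. Then $\|e_L\|\le8^{-(\ell-1)}\|e_1\|\le\eta\|e_1\|$, by Lemma 2(ii).

**(R)** For each $\pi$ there is a space $W_\pi$ of dimension at most $k$ such that $\Gamma_\pi^Lv$ is within $\eta\|v\|$ of $W_\pi$ for all $v$. Indeed, $Z=P_\pi^m-R_\pi$ satisfies $\|Z^\ell\|\le\eta$, and $P_\pi^{m\ell}-Z^\ell$ has rank at most $K\ell$ by telescoping. Let $W_\pi$ be spanned by its range and $\Gamma_\pi^L\mathbf 0$.

The next lemma is a form of the elliptical potential argument [14].

**Lemma 3.** Let $a_1,\dots,a_n\in[-4,4]^d$ with $17n\le2^\ell$. Call $i$ *old* if $\|a_i-\sum_{j<i}\omega_ja_j\|\le\eta$ for some coefficients $|\omega_j|\le1$. All but at most $3d\ell$ indices are old.

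*Proof.* Let $G_i=\eta^2I+\sum_{j<i}a_ja_j^{\rm T}$. If $a_i^{\rm T}G_i^{-1}a_i\le1$, put $\omega_j=a_j^{\rm T}G_i^{-1}a_i$ and $e=\eta G_i^{-1}a_i$. Then $a_i=\sum_j\omega_ja_j+\eta e$ and $\sum_j\omega_j^2+\|e\|_2^2\le1$, so $i$ is old. Otherwise $\det G_{i+1}>2\det G_i$. The claim follows because

$$\det G_{n+1}/\det G_1\le(1+16n/\eta^2)^d\le2^{3d\ell}.\qquad∎$$

**Lemma 4.** Algorithm 1 uses $O(q^4M\ell)$ backups and returns $w$ with $F(w)\le w$ and $0\le w\le v^*+\xi$.

*Proof.* The map $F$ is monotone and convex, and $F(v+a)\le F(v)+\gamma a$ for $a\ge0$. It is therefore a $\gamma$-contraction. We also have $F(\mathbf 0)\ge0$, $F(\mathbf 1)\le1$ and $F(v^*)\le v^*$. So its fixed point lies between $0$ and $v^*$, and the stopping rule gives the bounds on $w$.

*Cost of line 3.* In the coordinates $(w(s_j))_j$, the feasible set lies in $[0,3]^d$. It contains every $w\in V$ with $\|w-2\|\le(1-\gamma)/2$, and hence a cube of side $(1-\gamma)/(2d)$.

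To separate a point $w$ that violates $F(w)\le w$, replace each $\Gamma$ in the evaluation of $F(w)$ by the operator of a policy greedy at that step. This gives an affine map below $F$ that agrees with $F$ at $w$. Evaluating it at $\mathbf 0,\phi_1,\dots,\phi_d$ gives a separating inequality. By (T2), line 3 costs $O(d^3M\ell)$ backups when $d\le q$.

*Number of passes.* Suppose that $q$ passes fail to stop, with solutions $w^1,\dots,w^q$. By (R), each $F(w^i)$ is within $3\eta$ of some $a_i\in W_\pi$. Apply Lemma 3 to the values of the $a_i$ at the interpolation states of $W_\pi$. Since $q>3k\ell$, some index $i$ is old. In that pass, with $w=w^i$, there is $p\in V$ such that

$$\|p-F(w)\|\le2k\eta+3q\eta\le b:=4q\eta.$$

Put $g=2b/(1-\gamma)$. Since $F(F(w))\le F(w)$,

$$F(p+g)\le F(w)+\gamma(b+g)\le F(w)+g-b\le p+g.$$

Also $p+g\le1+2\gamma+b+g\le3$ by (2). So $p+g$ is feasible, and $\sum_j(w-p)(s_j)\le dg+\eta$. Since $w-p\ge-b$, (T1) and (2) give

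$$\|w-F(w)\|\le b+2(dg+\eta+2db)\le\frac{44q^2\eta}{1-\gamma}\le(1-\gamma)\xi.$$

The algorithm would have stopped, a contradiction. ∎

Now fix a phase that starts from $u\in U$ with $\Delta=\|u-v^*\|\le1$. In round $t$ we assume the invariant

$$x_i\in U,\qquad x_i\le v^*+\Delta+2(i-1)\xi\qquad(i\le t).\tag{5}$$

Lemma 6 shows that it is preserved. It keeps the vectors $x_i$, $c+\xi$ and $z$ between $0$ and $3$. With $\bar x,c,\pi$ from round $t$, define

$$\rho=\bar x-c+3\eta/\beta,\qquad Q=\gamma P_\pi,\qquad D_j(v)=v-\Gamma_\pi^jv.$$

The vector $\rho$ sets a separate scale of accuracy at each state. The map $D_j$ is affine, and it is nonnegative on $U$.

**Lemma 5.** We have $c\in U$, $c\le\bar x$, $\rho\ge36\eta$, and

$$c-\Gamma c\ge\beta\rho-3\eta,\qquad Q\rho\le\frac\rho{1-\beta},\qquad D_j(\bar x)\le2\rho\quad(j\le6L).$$

*Proof.* Since $\bar x\in U$ and the update in line 1 is monotone, its iterates decrease. If $c'$ follows an iterate $c\in U$, then $\Gamma c'\le\Gamma c\le c'$, so all iterates lie in $U$. This proves the first three claims.

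The update contracts by $1-\beta$, so one further step would lower the final $c$ by at most $3\eta$. With $\sigma=c-\Gamma c$, this says

$$0\le(1-\beta)\sigma-\beta(\bar x-c)\le3\eta .$$

Hence $\beta\rho-3\eta\le\sigma\le\beta\rho/(1-\beta)$. Next,

$$0\le D_1(\bar x)=(\bar x-c)+\sigma-Q(\bar x-c),$$

so $Q\rho\le\rho+\sigma\le\rho/(1-\beta)$. Finally, for $j\le6L$,

$$D_j(\bar x)\le\bar x-\Gamma_\pi^jc\le\rho+\sum_{i<j}Q^i\sigma\le(1-\beta)^{-j}\rho\le2\rho.\qquad∎$$

A single state can make the test (4) fail. The next lemma shows that a failure nevertheless forces a large residual on a set of substantial measure.

**Lemma 6.** Some $\lambda\ge\eta$ is accepted. The new point $x=x_{t+1}$ lies in $U$ and satisfies

$$x\le v^*+(1-\lambda)\Delta+2t\xi.\tag{6}$$

If $\lambda<1/2$, then $D_{5L}(x)>49T\rho$ on a set of $\nu$-measure greater than $\delta$.

*Proof.* Let $f=\max_{0\le i<3L}(y-w_i)_+$, where the maximum is coordinatewise.

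*The averages move slowly.* For $j\le L$, (3) expresses $y_j$ as a convex combination of $y=y_L$ and vectors $w_i\ge y-f$. The latter have total weight at most $\kappa L$, so $y_j\ge y-\kappa Lf$.

For $L\le j'\le3L$ and $\theta=(1-\kappa)^{j'-L}\ge1-2\kappa L$, we similarly get $y\ge\theta y_{j'}+(1-\theta)(y-f)$. So $y_{j'}\le y+3\kappa Lf$. Together,

$$y_{j'}-y_j\le4\kappa Lf\qquad(j\le L\le j'\le3L).\tag{7}$$

For $j<3L$, convexity gives

$$\Gamma y_j\le y_{j+1}+(1-\kappa)^{M-j}(w_{M+1}-w_M)\le y_{j+1}+3\eta.$$

Fix a trial value $\lambda\le1/2$ and put $z_j=(1-\lambda)(c+\xi)+\lambda y_j$, so that $z=z_L$. By Lemma 5, $\Gamma(c+\xi)\le c+\xi-\beta\rho-3\eta$. Using convexity again,

$$\Gamma z_j\le z_{j+1}-\beta\rho/2\qquad(j<3L).\tag{8}$$

*A condition for acceptance.* Let $E_\lambda=\{s:8\kappa L\lambda f(s)>\beta\rho(s)\}$, and suppose that $\nu(E_\lambda)\le\delta$. Fix $n\in[L,2L]$ and set

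$$e_j=(\Gamma^{n-L+j}z-z_j)_+\qquad(1\le j\le L).$$

Iterating (8) gives $\Gamma^{n-L+j}z\le z_{n+j}-\beta\rho/2$. By (7), $e_j$ therefore vanishes outside $E_\lambda$.

Since $z_{j+1}\ge\Gamma z_j$, we also have $e_{j+1}\le P_{\pi_j}e_j$, where $\pi_j$ is greedy at $\Gamma^{n-L+j}z$. By (E), $\|e_L\|\le3\eta$, which is (4). Thus $\lambda$ passes the test whenever $\nu(E_\lambda)\le\delta$. The set $E_\eta$ is empty, because $f\le3$, $8\kappa L\le1$ and $\beta\rho\ge3\eta$.

*The new point.* Let $\lambda$ now be the accepted value. By convexity and (4),

$$\Gamma x\le x+(\Gamma^Lz-z)/L-(1-\gamma)\xi\le x.$$

Lemma 4 gives $y\le v^*+\xi$. With (5), this yields $z\le v^*+(1-\lambda)\Delta+(2t-1)\xi$. Every $\Gamma^jz$ obeys the same bound, which proves (6).

*Its residual.* Applying (4) up to three times gives $\Gamma^nz\le z+9\eta$ for $L\le n\le6L$. Hence $D_{5L}(\Gamma^jz)\ge-9\eta$ for all $j\ge0$.

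For $0\le i<3L$ we have $\Gamma_\pi^{4L-i}z\le z+9\eta$, and also $\Gamma_\pi^{L+i}y=\Gamma_\pi^iF(w)\le w_i$. Since $c+\xi\in U$,

$$D_{5L}(z)\ge D_{L+i}(z)-9\eta\ge\lambda D_{L+i}(y)-9\eta\ge\lambda(y-w_i)-9\eta.$$

So $D_{5L}(z)\ge\lambda f-9\eta$. Averaging over $j$ gives $D_{5L}(x)\ge\lambda f/L-9\eta$.

If $\lambda<1/2$, then $2\lambda$ was rejected, so $\nu(E_{2\lambda})>\delta$. On $E_{2\lambda}$,

$$\lambda f/L>\frac{\beta\rho}{16\kappa L^2}=50T\rho .$$

Since $9\eta\le\rho$, the last claim follows. ∎

**Lemma 7.** If a phase completes $T$ rounds, then in some round $t$ we have $D_{5L}(x_{t+1})\le44T\rho$ outside a set of $\nu$-measure at most $\delta$.

*Proof.* Draw $N$ independent states from $\nu$. The run of the algorithm does not depend on this sample. For $i\le T+1$, form a vector in $\mathbb R^{N+1}$ from the sampled values of $x_i$ and a last coordinate equal to $1$. By Lemma 3, at most $T/2$ indices are not old, whatever the sample. So there is a fixed round $t$ such that $t+1$ is old with probability at least $1/2$.

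Write $x=x_{t+1}$, and take $\pi,\rho$ from this round. Apply (T3) to the two classes

$$\{a>x+5T\rho\}\quad\text{and}\quad\{a<x-5T\rho\},\qquad a\in W_\pi .$$

The total failure probability is at most $2/5$. We can thus fix a sample for which $t+1$ is old and which meets every set of measure above $\delta/2$ in both classes.

*Approximation outside a small set.* The coefficients $\omega_i$ that make $t+1$ old sum to within $\eta$ of one. Adjusting $\omega_1$ gives a combination

$$x'=\sum_{i\le t}\alpha_ix_i,\qquad \sum_i\alpha_i=1,\qquad|\alpha_i|\le2,$$

with $|x-x'|\le4\eta$ on the sample. Since $D_j(x_i)\ge0$, Lemma 5 gives

$$|D_j(x')|\le2tD_j(\bar x)\le4T\rho\qquad(j\le6L).\tag{9}$$

By (R), (9) and $\|x'\|\le6T$, some $a\in W_\pi$ satisfies $|x'-a|\le4T\rho+6T\eta$ everywhere. Hence $|x-a|\le5T\rho$ on the sample. By the choice of the sample, this also holds outside a set $E$ with $\nu(E)\le\delta$. Therefore

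$$|x-x'|\le10T\rho\quad\text{outside }E.\tag{10}$$

*Control on the small set.* For $1\le j\le L$, put

$$e_j=\big(\Gamma_\pi^jx'-x-14T(1-\beta)^{-j}\rho\big)_+.$$

These vectors vanish outside $E$, by (9) and (10). Since $\Gamma_\pi x\le x$ and $Q\rho\le\rho/(1-\beta)$, they satisfy $e_{j+1}\le P_\pi e_j$. Also $\|e_1\|\le6T$. By (E),

$$\Gamma_\pi^Lx'\le x+15T(1-\beta)^{-L}\rho$$

at every state. Applying $\Gamma_\pi^{5L}$ gives $\Gamma_\pi^{6L}x'\le\Gamma_\pi^{5L}x+30T\rho$. Outside $E$ we conclude that

$$D_{5L}(x)\le(x-x')+D_{6L}(x')+30T\rho\le44T\rho.\qquad∎$$

We state the resulting guarantee for the original reward scale.

**Theorem 1.** Suppose that an MDP with rewards in $[0,1]$ has at most $K$ slow modes at scale $m$, and let $0<\varepsilon\le1$. Given $K,m,\gamma,\varepsilon$, the deterministic mixing method SA2VI returns $u$ with $v^*\le u\le v^*+\varepsilon$ after

$$O\Big(K^8m^5\log^{20}\frac{2Km}{(1-\gamma)\varepsilon}\Big)$$

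backups. Its other work is $|\mathcal S|$ times a polynomial in $K$, $m$ and the same logarithm.

*Proof.* If all $T$ rounds of a phase accepted $\lambda<1/2$, Lemmas 6 and 7 would contradict each other. So each phase ends with $\lambda=1/2$. By (6), it replaces $\Delta$ by at most $\Delta/2+\varepsilon'/4$. The final error is at most $\varepsilon'$, which is $\varepsilon$ on the original scale.

There are $O(\ell T)$ rounds. The cost of each is dominated by the $O(q^4M\ell)$ backups of Lemma 4. Substituting $T=O(K^2m\ell^3)$, $q=O(K\ell^2)$ and $M=O(Tm^3\ell^4)$ gives the bound. The other work consists of vector operations, (T1) and (T2). ∎

## 5 The complexity of mixing on an arbitrary model

Fix a transition model $P$ and a discount factor $\gamma$. An *episodic task* on $P$ is an MDP obtained as follows.

- Keep a nonempty set of actions at each state, with any rewards in $[0,1]$.
- Choose transition probabilities $0\le P'(s,a,s')\le P(s,a,s')$ for $s'\in\mathcal S$.
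- Send the remaining probability to an absorbing terminal state $\bot$ with reward zero.

This is task specification by transition-dependent termination [15]. Allowing termination prevents exact coincidences of eigenvalues from deciding the answer. For example, the model $P_\pi=I$ is solved by one backup when nothing terminates, but not when its states terminate at different rates.

For each task, consider the fewest backups after which some mixing method has an $\varepsilon$-approximation of $v^*$ in its space. The weights may depend arbitrarily on the task. Let $C_{\rm ctrl}$ be the maximum of this number over all tasks on $P$. Let $C_{\rm eval}$ be the maximum over tasks with one action per state.

**Theorem 2.** There is an absolute constant $c_0$ such that, for every $P$, every $\gamma\in(0,1)$ and every $0<\varepsilon\le1/10$,

$$\tfrac14\,h_\gamma^{1/5}\le C_{\rm eval}\le C_{\rm ctrl}\le\Big(h_\gamma\log\frac1{(1-\gamma)\varepsilon}\Big)^{c_0},\qquad h_\gamma=\min\Big\{h(P),\frac1{1-\gamma}\Big\}.$$

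The upper bound is attained by one deterministic method that is given neither $P$ nor $h(P)$. It uses only the results of its backups and the action gaps in Lemma 1.

*Proof.* The middle inequality holds by definition.

*Upper bound.* Let $g\ge h(P)+1$. Among disjoint traps of a task, at most one contains $\bot$, and the others are traps of $P$. So no policy of the task has $g+1$ disjoint $g$-traps. By Lemma 2(iii), the task has $O(g^8)$ slow modes at scale $160g$, and Theorem 1 applies.

Try $g=1,2,4,\dots$ with target accuracy $(1-\gamma)\varepsilon/2$, and abandon each run when it exceeds the bound of Theorem 1. Alternate these backups with those of ordinary VI. Stop as soon as an output or a VI iterate $v$ satisfies $\|\Gamma v-v\|\le(1-\gamma)\varepsilon$, which certifies error at most $\varepsilon$. The runs of SA2VI give the bound in terms of $h(P)$, and VI gives it in terms of $1/(1-\gamma)$.

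*The hard task.* Let $n=\lfloor h_\gamma\rfloor$, and take a policy $\pi$ with disjoint $n$-traps $E_1,\dots,E_n$. Keep only the actions of $\pi$. Multiply the transition probabilities within $E_i$ by $i/n$, and terminate on all other transitions.

On $\mathcal S$, the discounted transition matrix $Q$ is then block diagonal. Its block on $E_i$ is $\gamma_iP_i$, where $\gamma_i=\gamma i/n$ and $P_i$ is the restriction of $P_\pi$ to $E_i$. It is zero elsewhere. Choose $r=\mathbf 1_{\mathcal S}-Q\mathbf 1_{\mathcal S}$, so that $v^*=\mathbf 1_{\mathcal S}$.

By induction on $d$, every vector available after $d$ backups has the form

$$v=v^*+a\mathbf 1-p(Q)\mathbf 1_{\mathcal S},\qquad\deg p\le d,\quad p(1)=1.$$

Indeed, these vectors form a linear space containing $\mathbf 1$, and a backup replaces $(a,p(x))$ by $(\gamma a,xp(x))$. The error at $\bot$ equals $a$. So an error of at most $1/10$ requires $\|p(Q)\mathbf 1_{\mathcal S}\|\le1/5$. We show that this is impossible when $256d^5\le n$. The case $d=0$ is immediate.

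*Choosing a block.* Markov's polynomial inequality [16] states that $|p'|\le2d^2\max_{[0,1]}|p|$ on $[0,1]$. Since $p(1)=1$, we have $|p|\ge1/2$ on some subinterval of length $1/(4d^2)$.

Divide this subinterval into $d+1$ equal parts. The interior of one part contains the real part of no root of $p$, and its half-length is at least $1/(16d^3)$. Since $1-\gamma\le1/n$, some $\gamma_i$ lies within $1/n\le1/(32d^3)$ of its midpoint. Thus $|p(\gamma_i)|\ge1/2$, and every root $\zeta_j$ of $p$ satisfies $|\gamma_i-\zeta_j|\ge1/(32d^3)$.

*The error on that block.* The matrix $P_i$ need not have an eigenvalue near $1$, so we average over time. Let $b=256d^4$ and $A=\frac1b\sum_{j<b}P_i^j$. Then $\|A\|\le1$ and $\|(P_i-I)A\|\le2/b$. With $d'=\deg p$,

$$A^{d'}p(\gamma_iP_i)=p(\gamma_i)\prod_{j=1}^{d'}\Big(A+\frac{\gamma_i(P_i-I)A}{\gamma_i-\zeta_j}\Big).$$

Each factor is within $1/(4d)$ of $A$, so the product is within $e^{1/4}-1<3/10$ of $A^{d'}$.

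The matrix $A^{d'}$ is an average of powers $P_i^j$ with $j\le bd\le n$. Since $E_i$ is an $n$-trap, $\|A^{d'}\mathbf 1\|\ge4/5$. Therefore

$$\|p(\gamma_iP_i)\mathbf 1\|\ge\tfrac12\big(\tfrac45-\tfrac3{10}\big)=\tfrac14>\tfrac15 .$$

It follows that $C_{\rm eval}>(n/256)^{1/5}\ge(h_\gamma/512)^{1/5}\ge h_\gamma^{1/5}/4$. ∎

Eliminating $h_\gamma$ from Theorem 2 gives a direct comparison of control and evaluation.

**Corollary 1.** For every transition model and $0<\varepsilon\le1/10$,

$$C_{\rm ctrl}\le\Big(C_{\rm eval}\log\frac1{(1-\gamma)\varepsilon}\Big)^{O(1)}.$$

On a family of models with $\gamma\to1$ and fixed $\varepsilon$, mixing solves all episodic tasks with a number of backups polylogarithmic in the horizon if and only if the trap index is polylogarithmic in the horizon.

## 6 Related work

The closest work is deflated dynamics VI [8]. For policy evaluation, it attains an asymptotic rate governed by the first eigenvalue that is not removed, as is classical for GMRES [17]. For control, it removes only the constant eigenvector, and its improved rate is asymptotic and assumes a unique optimal policy. Earlier rank-one methods include [18] and [19], the latter assuming a state that all policies reach. Adaptive aggregation [20] and recursive projection [21] also treat slow components separately. Theorem 1 gives a global, finite-time bound for any number of slow modes that vary with the policy.

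The lower bounds of [6, 7] use one specially constructed chain, whereas Theorem 2 finds a hard task in every model with a large trap index. For general maximum-norm contractions, the number of queries [22] and the running time can both be polynomial in $|\mathcal S|$ and $\log(1/((1-\gamma)\varepsilon))$. The running-time result is due to OpenAI; see the exposition [23]. Those algorithms query arbitrary vectors and their bounds depend on the dimension. Our theorems do not concern the usual residual-minimizing weights, which can diverge on smooth contractions [24].

Several ideas in the proofs have earlier sources. Acceleration inside $U$ appears in [25], and optimization over a subspace under Bellman inequalities goes back to [26]. Lemma 2 is a quantitative, controlled version of the relation between Doeblin's condition and quasi-compactness [27]. It also parallels the relation between threshold rank and small-set expansion [28]. The spectral theorem of Akian and Gaubert [29], which bounds the dimension of the fixed-point set of a convex monotone homogeneous map, suggested that control could be low-dimensional. Alternating between progress and a change in volume is the pattern of rescaling algorithms [30].

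## 7 Conclusion

We have shown that the trap index determines, up to a polynomial and logarithmic factors, what Anderson mixing can achieve on the episodic tasks of any finite model. In particular, an explicit rule for control is polynomially competitive with the best possible weights for policy evaluation.

The exponents are large, the analysis assumes exact backups, and we have not tested SA2VI numerically. Finding the sharp exponents, and a practical rule with the same guarantee, remain open.
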